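# Sample Statistics Cannot Replace the Model Integrals of a Proper Score

Claude

*Autonomous unpublished manuscript*

**Abstract:** A composite score combines a sample mean with an integral of the model, and the integral is usually the part that is hard to compute. We ask whether it can be avoided by making better use of the sample. We allow the score to be an arbitrary function of the distribution of the likelihood values and of $n$ prescribed model integrals. We prove that, at each total mass, the continuous entropies of such proper scores are exactly the monotone functions of $n$ explicit Bregman potentials. The underlying order theorem needs no regularity of the score. In particular, every strictly proper score without model integrals ranks models by their likelihood on every sample, up to ties. A normalized score of this kind that resists $k$ outliers among $N$ observations must violate propriety by at least $\log\{N/(N-k)\}$, and the trimmed likelihood attains this bound. We also extend the characterization of Hölder scores to arbitrary statistics of the likelihood values, without differentiability.

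**Keywords:** composite score; Hölder divergence; conjugate relation; scale invariance; trimmed likelihood

## 1. Introduction

Many estimators minimize a score that compares a model density $g$ with the data density $f$. The density-power and pseudo-spherical scores are standard choices for robust estimation [1,2]. Both are composite scores, that is, functions of one sample mean $\int fU(g)$ and one model integral $\int V(g)$. Kanamori and Fujisawa [3] and Kanamori [4] showed that invariance under changes of units singles out the Hölder scores, whose model integral is $\int g^{1+\gamma}$. This integral rarely has a closed form, which has limited the use of these scores [5].

The likelihood values $g(x_1),\dots,g(x_N)$, in contrast, are cheap. One can trim them, take their quantiles, or combine any number of their moments. Can such statistics take the place of the model integral, or allow an easier integral to be used?

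We show that they cannot. Each model integral $\int V_i(g)$ determines a potential $J_i$ through $zJ_i'-J_i=V_i$. Whatever a proper score does with the likelihood values, its entropy is governed by the total mass and the numbers $\int J_i(f)$. Our starting point is the conjugate relation $\gamma\leftrightarrow-1-\gamma$ of [4]. We extend it to all scores and find that it exchanges sample means with model integrals.

Earlier characterizations restrict the use of the sample. Bernardo [6] characterized the logarithmic score among the scores $\int fU(g)$, and Dawid [7] characterized the separable Bregman scores among those with an additional term depending on $g$. The results of [3,4] concern a differentiable function of one sample mean and one integral. Lemma 1 of [4] is an infinitesimal form of our relation between $V$ and $J$ in that setting. Later work treats other prescribed functional forms [8–10]. Haghtalab, Musco and Waggoner [11] obtain further scores without integrals by restricting the models to calibrated ones. Whitmeyer [12] derives the expected log-likelihood from axioms on model selection rules. Our main theorem assumes only propriety and a list of available integrals.

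Section 2 introduces the scores and the conjugate relation. Section 3 presents the main theorems, and Section 4 treats likelihood, robustness and scale-invariance. Section 5 concludes. The two longer proofs are given in the appendix.

We write $\mathbb R_{++}=(0,\infty)$ and $\langle h\rangle$ for the integral of $h$ over its domain. The set of non-zero finite Borel measures with compact support in $\mathbb R_{++}$ is $\mathcal M$. For $\nu\in\mathcal M$, we put $\nu[h]=\int h(z)\,d\nu(z)$, and $\nu^{(c)}$ is the image of $\nu$ under $z\mapsto cz$. The relative interior and closure of a convex set $K$ are $\operatorname{ri}K$ and $\overline K$.

## 2. Preliminaries

### 2.1. Divergences and Scores

A *density* is a positive Borel function on an interval $\Omega=[0,L]$ that is bounded and bounded away from zero. The length $L=|\Omega|$ is arbitrary. A *pair* $(f,g)$ consists of two densities on the same interval.

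A *score* $S$ is a real function of pairs. Its *entropy* is $S(f,f)$, and we put $D(f,g)=S(f,g)-S(f,f)$. The score is *proper* if $D\ge0$, and *strictly proper* if in addition $D(f,g)=0$ only when $f=g$ almost everywhere.

Let $f_{a,\sigma}(x)=a\sigma f(\sigma x)$ on $[0,L/\sigma]$. As in [4], $D$ is *scale-invariant* if there is a function $\kappa$ such that $D(f_{a,\sigma},g_{a,\sigma})=\kappa(a,\sigma)D(f,g)$ for all pairs and all $a,\sigma>0$.

**Example 1** (Hölder score [3,4]). Let $\gamma\ne0,-1$, and let $s$ be the sign of $\gamma(1+\gamma)$. Call $\phi:\mathbb R_{++}\to\mathbb R$ *admissible* if $\phi(z)\ge-z^{s(1+\gamma)}$, with equality exactly at $z=1$. Then
$$S_\gamma^\phi(f,g)=\phi\left(\frac{\langle fg^\gamma\rangle}{\langle g^{1+\gamma}\rangle}\right)\langle g^{1+\gamma}\rangle^s$$
is strictly proper [4, Theorem 1]. The limiting choice $\phi(z)=-z^{s(1+\gamma)}$ is an increasing transform of the pseudo-spherical score.

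**Example 2** (density-power divergence). For $\gamma\in\mathbb R$, let $D^{(\gamma)}_{\rm power}(f,g)=\langle J(f)-J(g)-J'(g)(f-g)\rangle$ with $J''(z)=z^{\gamma-1}$. This is the Kullback–Leibler divergence $D_{\rm KL}$ for $\gamma=0$ and the Itakura–Saito distance $D_{\rm IS}$ for $\gamma=-1$.

### 2.2. Scores with Prescribed Model Integrals

Define $\nu_{f,g}\in\mathcal M$ by $\nu_{f,g}[U]=\langle fU(g)\rangle$ for all bounded Borel $U$. When $f$ is a probability density, this is the distribution of $g(X)$ for $X\sim f$.

**Definition 1** ($V$-score). Let $V=(V_1,\dots,V_n)$ consist of linearly independent continuous functions on $\mathbb R_{++}$. A *$V$-score* is a score
$$S(f,g)=\Psi\big(\nu_{f,g},\langle V(g)\rangle\big),$$
where $\Psi:\mathcal M\times\mathbb R^n\to\mathbb R$ is arbitrary. Given observations with $g(x_i)>0$, its *empirical score* is obtained by replacing $\nu_{f,g}$ with $N^{-1}\sum_i\delta_{g(x_i)}$.

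The same $\Psi$ is used on every interval. Thus the size of the domain counts as a model integral, namely that of $V_i(z)=1$. The normalizing constant corresponds to $V_i(z)=z$. Only the joint distribution of the values of $f$ and $g$ matters, so nothing changes if intervals are replaced by boxes in $\mathbb R^d$.

Put
$$H(\nu)=\Psi\big(\nu,\nu[V(z)/z]\big),\qquad r(f,g)=\langle (f-g)V(g)/g\rangle .$$
Then $S(f,f)=H(\nu_{f,f})$, so we also call $H$ the entropy. More generally,
$$r(f,g)=0\quad\Longrightarrow\quad S(f,g)=H(\nu_{f,g}).\tag{1}$$

### 2.3. Conjugate Relation

For a pair $(f,g)$, let $F(x)=\int_0^xf$, and define on $[0,\langle f\rangle]$
$$f^*=\frac1{f\circ F^{-1}},\qquad g^*=\frac1{g\circ F^{-1}}.$$
This is the passage to the mass coordinate used in gas dynamics [13]. Reciprocal densities also appear in [11]. Since $F$ maps the measure $f\,dx$ to Lebesgue measure,
$$\langle h(f^*,g^*)\rangle=\langle f\,h(1/f,1/g)\rangle$$
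for locally bounded Borel $h$. Also $\int_0^{F(x)}f^*=x$, so the transformation is an involution. It exchanges the two kinds of integrals:
$$\langle fU(g)\rangle=\langle U(1/g^*)\rangle,\qquad \langle V(g)\rangle=\langle f^*V(1/g^*)\rangle .$$

With $\phi^*(z)=z^s\phi(1/z)$, we obtain $S^{\phi^*}_{-1-\gamma}(f^*,g^*)=S^\phi_\gamma(f,g)$. This realizes the correspondence of [4, Section 4.1] by a map that does not depend on $\gamma$. It also gives $D_{\rm IS}(f^*,g^*)=D_{\rm KL}(f,g)$, the direction missing there.

A *plan* is a finite Borel measure $\pi$ with compact support in $\mathbb R_{++}^2$. We denote its coordinates by $(t,u)$ and the corresponding marginals by $\pi^0,\pi^1$. The plan of a pair is the image of Lebesgue measure under $(g^*,f^*)$. The images of its marginals under inversion are $\nu_{f,g}$ and $\nu_{f,f}$.

Every non-zero plan is an image of Lebesgue measure on an interval. By the involution, it is therefore the plan of a pair. In particular, every $\nu\in\mathcal M$ equals $\nu_{f,f}$ for some $f$.

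## 3. Entropies of Proper Scores

Define the vector-valued functions
$$J(z)=z\int_1^z\frac{V(w)}{w^2}\,dw,\qquad E(t)=tJ(1/t),\qquad P(t)=E'(t)=-V(1/t).$$
Thus $zJ'-J=V$. Let
$$B(f,g)=\langle J(g)+J'(g)(f-g)\rangle=\langle fJ'(g)\rangle-\langle V(g)\rangle .$$
The components of $-B$ are the separable Bregman scores of the $J_i$, which need not be convex.

Let $K$ be the cone of finite non-negative combinations of the vectors $V(b)-V(a)$ with $a<b$. The vectors $P(b)-P(a)$ with $a<b$ generate the same cone. Let $C$ be the convex hull of $E(\mathbb R_{++})$. Its interior is non-empty because the $V_i$ are linearly independent. The values of $\langle J(f)\rangle$ over densities of mass $m$ fill the set $mC$. We call $f$ *regular* if $\langle J(f)\rangle/\langle f\rangle$ is an interior point of $C$.

For a plan $\pi$, put $W(\pi)=\int P(t)(u-t)\,d\pi$. If $\pi$ is the plan of $(f,g)$, then $W(\pi)=r(f,g)$, and
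$$\langle J(f)\rangle-B(f,g)=\pi^1[E]-\pi^0[E]-W(\pi)=\int\!\!\int_t^u\{P(w)-P(t)\}\,dw\,d\pi\in\overline K.\tag{2}$$

**Theorem 1.** *Let $S$ be a proper $V$-score. Let $f_0,f_1$ be densities of equal mass, possibly on different intervals, with $f_1$ regular. Then*
$$\langle J(f_1)\rangle-\langle J(f_0)\rangle\in\operatorname{ri}K\quad\Longrightarrow\quad S(f_1,f_1)\le S(f_0,f_0).$$
*The inequality is strict if, in addition, $S$ is strictly proper and $\langle J(f_1)\rangle\ne\langle J(f_0)\rangle$.*

Write $\mu\to\mu'$ if some plan satisfies $\pi^0=\mu$, $\pi^1=\mu'$ and $W(\pi)=0$. The proof rests on the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $\mu_0,\mu_1\in\mathcal M$ have mass $m$. Suppose that $\mu_1[E]/m$ is interior to $C$ and that $\mu_1[E]-\mu_0[E]\in\operatorname{ri}K$. Then there is a finite chain $\mu_0\to\cdots\to\mu_1$.*

*Proof of Theorem 1.* Let $\mu_i$ be the image of $\nu_{f_i,f_i}$ under inversion, so that $\mu_i[E]=\langle J(f_i)\rangle$. Each step of the chain in Lemma 1 is the plan of a pair $(f,g)$ with $r(f,g)=0$. By (1),
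$$H(\nu_{f,f})=S(f,f)\le S(f,g)=H(\nu_{f,g}).$$
Hence the entropy does not increase along the chain. If $\mu_0\ne\mu_1$, some step has $f\ne g$, which gives the last assertion. □

**Remark 1.** If $z$ lies in the span of the $V_i$, every pair in this proof has $\langle g\rangle=\langle f\rangle=\langle f_0\rangle$. For probability densities $f_0,f_1$, propriety is then needed only on probability densities. If $1$ lies in the span, every step has $\int(u-t)\,d\pi=0$, so $|\Omega|=\int u\,d\pi$ is constant along the chain. Propriety is then needed only on that one interval. The same applies to strict propriety.

We call $H$ *continuous* if $H((1-\eta)\nu+\eta\rho)\to H(\nu)$ as $\eta\downarrow0$, for all $\nu,\rho\in\mathcal M$ of equal mass. In the next theorem, boundedness can always be arranged by replacing $S$ with $\arctan S$.

**Theorem 2.** *For a bounded continuous $H:\mathcal M\to\mathbb R$, the following are equivalent.*

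*(a) $H$ is the entropy of a proper $V$-score.*

*(b) $H(\nu_{f,f})=\Phi(\langle f\rangle,\langle J(f)\rangle)$, where $\Phi(m,y')\le\Phi(m,y)$ whenever $y,y'\in mC$ and $y'-y\in\overline K$.*

*(c) $H$ is the entropy of a proper score of the form $\psi(\langle f\rangle,B(f,g))$.*

*Every score as in (a) equals $\Phi(\langle f\rangle,B(f,g))$ on the pairs with $r(f,g)=0$.*

*Proof.* Assume (a), and write $T(\nu)=\nu[J(z)/z]$. Let $\nu_0,\nu_1$ have mass $m$ and satisfy $T(\nu_1)-T(\nu_0)\in\overline K$. Since $C$ has interior points, there are $\rho_0,\rho_1$ of mass $m$ with $T(\rho_1)$ interior to $mC$ and $T(\rho_1)-T(\rho_0)\in\operatorname{ri}K$. Theorem 1 applies to the measures $(1-\eta)\nu_i+\eta\rho_i$ for $0<\eta<1$. Letting $\eta\downarrow0$ gives $H(\nu_1)\le H(\nu_0)$. Since $0\in\overline K$, the value $H(\nu)$ depends only on $m$ and $T(\nu)$, and (b) follows.

Assume (b), and put
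$$\psi(m,b)=\sup\{\Phi(m,y):y\in mC,\ y-b\in\overline K\}$$
whenever this set is non-empty. By (2), $\psi(\langle f\rangle,B(f,g))\ge H(\nu_{f,f})$. Monotonicity of $\Phi$ gives equality for $g=f$. This proves (c), and (c) clearly implies (a).

The last assertion follows from (1) and the identity $B(f,g)=T(\nu_{f,g})+r(f,g)$. □

Thus unlimited use of the likelihood values yields no continuous entropy beyond those obtained from the mass and the $n$ sample means $\langle fJ_i'(g)\rangle$. We next show that the Hölder integral cannot be exchanged for other integrals either.

**Corollary 1.** *Let $\gamma\ne0,-1$. Suppose that a $V$-score is proper on the probability densities on $[0,1]$, and that its entropy there is a strictly monotone function of $\langle f^{1+\gamma}\rangle$. Then $z^{1+\gamma}$ is a linear combination of $1,z,V_1,\dots,V_n$.*

*Proof.* After enlarging $V$ and changing its basis, we may assume that $V_1=1$ and $V_2=z$. Suppose that $z^{1+\gamma}$ is not in the span. Appending it to $V$ gives a convex hull $\widetilde C\subset\mathbb R^{n+1}$ with non-empty interior, which projects onto $C$.

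Since $E_1(t)=1-t$, there is an interior point $\widetilde y$ of $\widetilde C$ with first coordinate zero. Take $d\in\operatorname{ri}K$. Its first coordinate is also zero. For small $\eta>0$, the points $\widetilde y$ and $\widetilde y+\eta(d,\pm1)$ are realized by probability densities $f_0$ and $f_\pm$ that are regular for $V$. Their domain is $[0,1]$, because $\langle J_1(f)\rangle=\langle f\rangle-|\Omega|$.

By Theorem 1 and Remark 1, neither $f_+$ nor $f_-$ has larger entropy than $f_0$. But $\langle f_0^{1+\gamma}\rangle$ lies strictly between $\langle f_+^{1+\gamma}\rangle$ and $\langle f_-^{1+\gamma}\rangle$, a contradiction. □

For example, the integrals of $g^2,\dots,g^n$, which are explicit for normal mixtures, cannot produce the Hölder entropy for a non-integer $\gamma$.

## 4. Consequences for Statistical Inference

### 4.1. Scores without Model Integrals

In Sections 4.1 and 4.2, the score is $S(f,g)=\Psi(\nu_{f,g})$ on pairs of probability densities. Here $\Psi$ is any real function on the probability measures in $\mathcal M$.

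**Theorem 3.** *The score $S$ is proper if and only if*
$$\nu[\log z]<\nu'[\log z]\quad\Longrightarrow\quad\Psi(\nu)\ge\Psi(\nu').$$
*It is strictly proper if and only if this holds with $\Psi(\nu)>\Psi(\nu')$. In that case, on every sample and in every model of positive densities, each minimizer of the empirical score is a maximum likelihood estimate.*

*Proof.* Apply Theorem 1 and Remark 1 with $V(z)=z$. Then $J(z)=z\log z$, $K=[0,\infty)$ and $C=\mathbb R$, which gives necessity. Sufficiency follows from $\langle f\log g\rangle<\langle f\log f\rangle$ for $f\ne g$. The last assertion holds because the empirical measures belong to $\mathcal M$. □

This extends Bernardo's theorem [6] to scores that need not be linear in $f$, or even continuous.

**Example 3** (known domain). It matters that $\Psi$ is not given $|\Omega|$. Consider a penalized version of the noise component of [14],
$$S(f,g)=\min_{0\le\eta\le1}\Big\{\eta-\big\langle f\log\big((1-\eta)g+\eta/|\Omega|\big)\big\rangle\Big\}.$$
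Gibbs' inequality shows that this score is strictly proper on probability densities. It is bounded above by $1+\log|\Omega|$, and it does not rank models by their likelihood. Its entropy is nevertheless the Shannon entropy, in agreement with Theorem 1.

### 4.2. The Price of Robustness

By Theorem 3, a robust score without model integrals cannot be strictly proper. We now determine how far from proper it must be.

For a bounded Borel function $A$ on $[0,1]$, let $R(A)$ be the value of $\Psi$ at the distribution of $e^{-A}$. We call $S$ *normalized* if $R(0)=0$ and $R(A+c)=R(A)+c$ for constants $c$. The second condition says that $S(f_{1,\sigma},g_{1,\sigma})=S(f,g)-\log\sigma$. Means, trimmed means and quantiles of the negative log-likelihood are normalized. The *defect* of $S$ is $\sup\{S(f,f)-S(f,g)\}$, taken over pairs of probability densities.

We use the entropic value-at-risk and its dual representation [15]. For bounded $Z$ and $\varepsilon\ge0$,
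$$\Gamma_\varepsilon(Z)=\inf_{\tau>0}\tau\big(\varepsilon+\log\langle e^{Z/\tau}\rangle\big)=\sup\{\langle wZ\rangle:w\ge0,\ \langle w\rangle=1,\ \langle w\log w\rangle\le\varepsilon\}.$$

Fix a sample of size $N$ and the normal location model with unit variance. We say that $S$ *resists $k$ outliers* if minimizers of the empirical score exist and remain in a bounded set when $k$ observations are replaced arbitrarily.

**Theorem 4.** *Let $S$ be normalized.*

*(a) If the defect is at most $\varepsilon$, then*
$$R(A)-R(A')\le\Gamma_\varepsilon(A-A')+\varepsilon\quad\text{for all }A,A'.\tag{3}$$
*Conversely, if (3) holds without the last term $\varepsilon$, the defect is at most $\varepsilon$.*

*(b) Let $1\le k<N/2$. If $S$ resists $k$ outliers, its defect is at least $\log\{N/(N-k)\}$. The trimmed likelihood [16] with trimming fraction $k/N$ resists $k$ outliers and has exactly this defect.*

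*Proof.* (a) Given $A,A'$, put $c=\log\langle e^{A-A'}\rangle$. The pair with $(f^*,g^*)=(e^A,e^{A'+c})$ consists of probability densities, and every such pair arises in this way. It has $S(f,f)=R(A)$ and $S(f,g)=R(A')+c$. Hence the defect is at most $\varepsilon$ if and only if
$$R(A)-R(A')\le\varepsilon+\log\langle e^{A-A'}\rangle\quad\text{for all }A,A'.\tag{4}$$
Taking $\tau=1$ in the definition of $\Gamma_\varepsilon$ proves the converse assertion.

For the direct assertion, let $Z=A-A'$, $\tau>0$ and $M=\lceil\tau\rceil$. Apply (4) to $M$ equal steps from $A'$ to $A$. By Jensen's inequality,
$$R(A)-R(A')\le M\varepsilon+M\log\langle e^{Z/M}\rangle\le(\tau+1)\varepsilon+\tau\log\langle e^{Z/\tau}\rangle .$$
The infimum over $\tau$ gives (3).

(b) Put $\alpha=k/N$ and $b=\max_i|x_i|$. Suppose that the defect is $\varepsilon<-\log(1-\alpha)$. Choose $t>0$ such that $\delta=-\varepsilon-\log(1-\alpha+\alpha e^{-t})>0$.

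Replace $k$ observations by $x_0>0$, and represent the resulting sample by a step function $X$ on $[0,1]$. The negative log-likelihoods at locations $\theta+1$ and $\theta$ differ by $\theta+\frac12-X$. At a minimizer $\widehat\theta$, inequality (3) and the choice $\tau=x_0/t$ give
$$0\le\widehat\theta+\tfrac12+\varepsilon+\Gamma_\varepsilon(-X)\le\widehat\theta+\tfrac12+\varepsilon+b-\delta x_0/t.$$
Thus $\widehat\theta\to\infty$ as $x_0\to\infty$, and $S$ does not resist $k$ outliers.

The trimmed score is
$$R(A)=\min\{\langle wA\rangle:0\le w\le(1-\alpha)^{-1},\ \langle w\rangle=1\}.$$
These weights satisfy $\langle w\log w\rangle\le-\log(1-\alpha)$, so (a) bounds its defect by $-\log(1-\alpha)$. Omit the additive constant of the normal log-likelihood. After any replacement, the empirical score at $\theta=0$ is at most $b^2/2$. For $|\theta|>b$ it is at least $(|\theta|-b)^2/\{2(N-k)\}$, because any $N-k$ observations include an original one. It is also continuous in $\theta$. Hence the score resists $k$ outliers, and the lower bound applies to it. □

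Part (a) gives
$$-\Gamma_\varepsilon(-A)-\varepsilon\le R(A)\le\Gamma_\varepsilon(A)+\varepsilon .$$
Since $\Gamma_\varepsilon$ is subadditive, the scores $\Gamma_\varepsilon(A)$ and $-\Gamma_\varepsilon(-A)$ have defect at most $\varepsilon$. Both bounds are therefore sharp up to the additive $\varepsilon$. The lower extreme is the entropy-constrained reweighting criterion of Osama, Zachariah and Stoica [17].

### 4.3. Characterization of Hölder Scores

We return to densities of arbitrary mass and consider one model integral.

**Theorem 5.** *Let $n=1$, and let $S$ be a strictly proper $V$-score with scale-invariant divergence. Up to a constant factor, either $V(z)=z^{1+\gamma}+c$ with $\gamma\ne-1$, or $V(z)=\log z+c$, in which case we put $\gamma=-1$. Write $m=\langle f\rangle$ and $\nu=\nu_{f,g}$.*

*(a) If $c=0$ and $\gamma\ne0,-1$, there are admissible functions $\phi_\nu$ and continuous strictly increasing functions $\xi_m$ such that*
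$$S(f,g)=\xi_m\big(S_\gamma^{\phi_\nu}(f,g)\big).$$

*(b) If $c=0$ and $\gamma=0$, then $S(f,g)=\xi_m(-\langle f\log g\rangle)$ whenever $\langle g\rangle=m$, with $\xi_m$ continuous and strictly increasing.*

*(c) In all other cases, there are $\theta_m>0$ such that $D(f,g)=\theta_mD^{(\gamma)}_{\rm power}(f,g)$ for all non-constant $f,g$.*

Conversely, every score of the form in (a) is strictly proper, because $S_\gamma^\phi(f,f)$ does not depend on $\phi$. Thus the only freedom gained from additional statistics is that $\phi$ may be chosen after looking at the likelihood values. The proof is in Appendix B and uses the following lemma.

**Lemma 2.** *Let $S$ be a strictly proper $V$-score with $V(z)=z^{1+\gamma}$, $\gamma\ne0,-1$. Put $y(\nu)=-\nu[z^\gamma]^s$.*

*(i) For measures of equal mass, $y(\nu)<y(\nu')$ implies $H(\nu)<H(\nu')$.*

*(ii) Let $v>0$ and $\zeta=\nu[z^\gamma]/v$. Then $\Psi(\nu,v)\ge H(\nu^{(\zeta)})$, with equality exactly when $\zeta=1$. Moreover, $y(\nu^{(\zeta)})=-\zeta^{s(1+\gamma)}v^s$.*

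*Proof.* Here $J(z)=(z^{1+\gamma}-z)/\gamma$, the set $C$ is an open interval, and $K$ is the half-line with the sign of $1+\gamma$. Theorem 1 gives (i).

For (ii), choose $f$ with $\nu_{f,f}=\nu^{(\zeta)}$, and let $g=f/\zeta$. Then $\nu_{f,g}=\nu$ and $\langle g^{1+\gamma}\rangle=v$, so strict propriety gives the inequality and its equality case. Finally, $\nu^{(\zeta)}[z^\gamma]=\zeta^{1+\gamma}v$. □

The lemma also identifies the estimator, without any invariance assumption. For Hölder scores with $\gamma>0$, this was shown in [18].

**Corollary 2.** *Let $S$ be as in Lemma 2, and let the model be closed under multiplication by positive constants. On every sample, each minimizer of the empirical score minimizes the empirical pseudo-spherical score.*

*Proof.* Let $\nu$ be the empirical distribution of the values of $g$, and let $v=\langle g^{1+\gamma}\rangle$. Then $H(\nu^{(\zeta)})$ is the empirical score of $\zeta g$. By (ii), a minimizer has $\zeta=1$ and minimizes $H(\nu^{(\zeta)})$ over the model. By (i), it minimizes $-\zeta^{s(1+\gamma)}v^s$. □

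## 5. Conclusions

The integrals that a proper score evaluates determine which continuous entropies it can have, however it processes the likelihood values. Without such integrals, strict propriety forces maximum likelihood, and the trimmed likelihood achieves a given resistance to outliers with the smallest possible defect. With one integral, scale-invariance leads back to the Hölder scores, with a function $\phi$ that may depend on the data.

These results concern scores that see the observations through their likelihood values. They do not cover scores that use derivatives of the model [19] or the positions of the observations, and they do not preclude approximating a model integral by simulation [5].

## Appendix

### A. Proof of Lemma 1

The relation $\to$ is analogous to adiabatic accessibility in thermodynamics. Step 4 adapts the cancellation argument of Lieb and Yngvason [20].

Scaling a plan and adding mass on the diagonal show that
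$$\mu\to\mu'\quad\Longrightarrow\quad c\mu+\rho\to c\mu'+\rho\tag{5}$$
for $c>0$ and $\rho\in\mathcal M\cup\{0\}$. We may therefore assume $m=1$. Put $d=\mu_1[E]-\mu_0[E]$.

Since $d\in\operatorname{ri}K$, some simplex in $K$ is a neighbourhood of $d$ in $\operatorname{span}K$. Each vertex is a finite combination of generators. Hence there are a finite set $G_0\subset\mathbb R_{++}$ and $\delta>0$ with the following property: every point of $\operatorname{span}K$ within distance $2\delta$ of $d$ is a non-negative combination of vectors $P(u)-P(t)$ with $t<u$ in $G_0$.

*Step 1: corrections at the end point.* Let $\Pi$ be the set of plans with $\pi^1\le c\mu_1$ for some $c$. We claim that the convex cone $W(\Pi)$ is $\mathbb R^n$.

Otherwise there is $\lambda\ne0$ with $\lambda\cdot W\ge0$ on $\Pi$. Apply this to the product of $\delta_t$ and the normalized restriction of $\mu_1$ to shrinking neighbourhoods of $u\in\operatorname{supp}\mu_1$. We obtain
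$$\lambda\cdot P(t)\,(u-t)\ge0\quad\text{for all }t>0.$$
Thus every such $u$ maximizes $\lambda\cdot E$, and $\mu_1[E]$ lies on the boundary of $C$. This contradiction proves the claim.

Fix $2n$ plans in $\Pi$ whose values of $W$ are the standard basis vectors and their negatives. Choose $I=[a,b]\subset\mathbb R_{++}$ whose interior contains $G_0$, the supports of $\mu_0$ and $\mu_1$, and the supports of the marginals of these plans.

*Step 2: transport along a grid.* Choose a finite grid $G\subset I$ containing $G_0\cup\{a,b\}$, such that the oscillation of $P$ on each cell is at most $\delta/(b-a)$.

For $t,u\in I$, list $t=w_0,w_1,\dots,w_l=u$, where the intermediate points are the grid points strictly between $t$ and $u$, in the order met from $t$. Let $\pi_{t,u}=\sum_j\delta_{(w_{j-1},w_j)}$. Then
$$W(\pi_{t,u})-\{E(u)-E(t)\}=\sum_j\int_{w_{j-1}}^{w_j}\{P(w_{j-1})-P(w)\}\,dw.$$
This vector lies in $\operatorname{span}K$ and has norm at most $\delta$.

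For probability measures $\rho_0,\rho_1$ on $I$, integrate $\pi_{t,u}$ against $\rho_0\otimes\rho_1$. The resulting plan has marginals $\rho_0+\chi$ and $\rho_1+\chi$, for a finite measure $\chi$ on $G$. Its value of $W$ differs from $\rho_1[E]-\rho_0[E]$ by a vector in $\operatorname{span}K$ of norm at most $\delta$.

*Step 3: placing mass on the grid.* Let $q$ be the uniform distribution on $G$. For a small fixed $\beta>0$, every $t\in\operatorname{supp}\mu_0$ is the mean of $q_t=\beta q+(1-\beta)p_t$ for a unique probability measure $p_t$ on $\{a,b\}$. The plan $\pi_-=\mu_0(dt)\,q_t(du)$ has $W(\pi_-)=0$.

Next, add to $q\otimes\mu_1$ a non-negative combination of the plans from Step 1, so as to obtain $\pi_+\in\Pi$ with $W(\pi_+)=0$. For $0<\eta<1$ with $\eta\pi_+^1\le\mu_1$, put
$$\rho_0=(1-\eta)\mu_0+\eta\pi_-^1,\qquad \rho_1=(\mu_1-\eta\pi_+^1)+\eta\pi_+^0.$$
These are probability measures on $I$ with an atom at every point of $G$. By (5), $\mu_0\to\rho_0$ and $\rho_1\to\mu_1$.

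By (2), the vector $\rho_1[E]-\rho_0[E]-d$ is $\eta$ times a fixed element of $\operatorname{span}K$. Choose $\eta$ so that its norm is at most $\delta$. For the plan of Step 2, $W$ then lies in $\operatorname{span}K$ within distance $2\delta$ of $d$.

*Step 4: completing the chain.* For $t<u$ in $G_0$, the plan $\delta_{(t,u)}+\delta_{(u,t)}$ has equal marginals and
$$W=-(u-t)\{P(u)-P(t)\}.\tag{6}$$
By the choice of $G_0$, adding non-negative multiples of these plans to the plan of Step 2 makes $W$ vanish. Therefore $\rho_0+\chi'\to\rho_1+\chi'$ for a finite measure $\chi'$ on $G$.

Choose an integer $M$ with $\chi'\le(M-1)\rho_0$ and $\chi'\le(M-1)\rho_1$. Write $\rho_\tau=(1-\tau)\rho_0+\tau\rho_1$. For $0\le j<M$,
$$M\rho_{j/M}=(\rho_0+\chi')+\{(M-1-j)\rho_0+j\rho_1-\chi'\}.$$
The measure in braces is non-negative, so (5) gives $\rho_{j/M}\to\rho_{(j+1)/M}$. We obtain the chain
$$\mu_0\to\rho_0\to\rho_{1/M}\to\cdots\to\rho_1\to\mu_1.\qquad\square$$

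### B. Proof of Theorem 5

Strict propriety implies $\kappa>0$.

*The form of $V$.* If $V$ were not injective, (6) and (1) would give a pair with $f\ne g$ and $S(f,g)=S(f,f)$. So $V$ is strictly monotone, and we may take it to be increasing. Then $K=[0,\infty)$, and $J$ and $E$ are strictly convex. As $E$ has no maximizer and at most one minimizer, every non-constant density is regular.

Let $h_0,h_1$ be non-constant step densities on $[0,1]$ of equal mass. Choose $z_->0$ below all their values and $z_+$ above them. Split each level set of $h_i$ into two parts, and give $f_i$ the values $z_-$ and $z_+$ on them so that its average is the value of $h_i$. The functions $f_0,f_1$ have the same distribution. Rearranging the pairs $(f_i,h_i)$ therefore gives pairs $(f,g_i)$ with a common $f$.

By construction, $S(af,ag_i)=S(ah_i,ah_i)$ for all $a>0$. Scale-invariance yields
$$S(ah_1,ah_1)-S(ah_0,ah_0)=\kappa(a,1)\{S(h_1,h_1)-S(h_0,h_0)\}.$$
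By Theorem 1, $\langle J(h_1)\rangle>\langle J(h_0)\rangle$ thus implies $\langle J(ah_1)\rangle\ge\langle J(ah_0)\rangle$.

Consider the vector space of finitely supported signed measures $\tau$ on $\mathbb R_{++}$ with $\tau[1]=\tau[z]=0$. Each is a positive multiple of the difference of the distributions of some $h_1$ and $h_0$. On this space, $\tau[J]>0$ implies $\tau[J(az)]\ge0$. Since the first functional is non-zero, the second is a multiple $\alpha(a)$ of it. Hence $J(az)-\alpha(a)J(z)$ is affine in $z$.

Apply $z\,d/dz-1$, and put $V_0=V-V(1)$. Then
$$V_0(az)=\alpha(a)V_0(z)+V_0(a).$$
Symmetry in $a$ and $z$ gives $\alpha=1+bV_0$ for a constant $b$. If $b=0$, the continuous function $V_0$ is a multiple of $\log z$. Otherwise $\alpha$ is continuous, non-constant and multiplicative, hence a power. This gives the stated forms of $V$.

Below we use the fact that
$$Q=S(f_{1,\sigma},g_{1,\sigma})-\kappa(1,\sigma)S(f,g)\tag{7}$$
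does not depend on $g$.

*Cases (a) and (b).* Take $V(z)=z^{1+\gamma}$ and fix $m$. Define $y$ as in Lemma 2 in case (a), and put $y(\nu)=-\nu[\log z]$ in case (b). Its range $Y$ is $(-\infty,0)$ or $\mathbb R$, respectively. In both cases all densities are regular, and $y(\nu)<y(\nu')$ implies $H(\nu)<H(\nu')$.

Since $\langle V(g_{1,\sigma})\rangle=\sigma^\gamma\langle V(g)\rangle$, both $Q$ and $-Q$ are proper $V$-scores. By Theorem 1, $Q$ agrees at any two densities of mass $m$ with different values of $y$. It is therefore constant at mass $m$, and
$$H(\nu^{(\sigma)})=\kappa(1,\sigma)H(\nu)+Q_{m,\sigma}.\tag{8}$$

For $t\in Y$, put
$$\xi^-(t)=\sup_{y(\nu)<t}H(\nu),\qquad \xi^+(t)=\inf_{y(\nu)>t}H(\nu).$$
The intervals $(\xi^-(t),\xi^+(t))$ are disjoint, so at most countably many are non-empty. The maps $\nu\mapsto\nu^{(\sigma)}$ induce increasing bijections of $Y$, and they act transitively. By (8), if one interval is non-empty then all are. Hence all are empty, and $H=\xi_m\circ y$ with $\xi_m$ continuous and strictly increasing.

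Case (b) now follows from (1). In case (a), if $\xi_m$ is bounded above, extend it continuously to $\mathbb R$ with slope one on $[0,\infty)$. Define
$$\phi_\nu(\zeta)=v^{-s}\,\xi_m^{-1}(\Psi(\nu,v)),\qquad v=\nu[z^\gamma]/\zeta .$$
By Lemma 2(ii), this function is well defined and admissible. This proves (a).

*Case (c).* Again take $V$ increasing. Its form gives $V(2z)/2=\alpha V(z)+\beta$ with $\alpha>0$ and $\beta\ne0$. Let $\sigma=2$ in (7). Choosing $g=1$ shows that $Q$ depends only on $m$ and $L=|\Omega|$.

Fix $\nu$ of mass $m$ that is not a point mass. Over the pairs with $\nu_{f,g}=\nu$, the point $(v,L)=(\langle V(g)\rangle,|\Omega|)$ fills the open sector
$$L>0,\qquad \min_{\operatorname{supp}\nu}V<v/L<\max_{\operatorname{supp}\nu}V.$$
Indeed, $(v,L)=(\nu[wV],\nu[w])$ is attained by taking $f=1/w(g)$, for any positive Borel function $w$ bounded away from zero and infinity. On this sector,
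$$\Psi(\nu^{(2)},\alpha v+\beta L)=\kappa(1,2)\Psi(\nu,v)+Q(m,L).$$

We use the theorem of Radó and Baker [21]: if $F_0(x+y)=F_1(x)+F_2(y)$ on a non-empty connected open subset of $\mathbb R^2$, then each $F_i$, on the set of arguments that occur, is a constant plus one common additive function $\Lambda$. Here $Q(m,L)-\Lambda(\beta L)$ is constant for $L>0$, so $\Lambda$ depends only on $m$.

To see that $\Lambda$ is linear, fix $w$ with $\nu[wV]\ne0$, and replace it by $tw$ for $1\le t\le2$. Then $v$ runs through an interval, while the values of $f$ stay in a compact set. Since $E$ has no maximizer, a single non-constant density $f_1$ of mass $m$ satisfies $\langle J(f_1)\rangle>\langle J(f)\rangle$ for all these $f$. By Theorem 1,
$$\Psi(\nu,v)\ge S(f,f)\ge S(f_1,f_1).$$
An additive function bounded below on an interval is linear. Thus, for a number $\theta$ depending only on $m$,
$$S(f,g)=H(\nu_{f,g})-\theta\,r(f,g)\quad\text{for non-constant }g.\tag{9}$$

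Let $\nu_0,\nu_1$ have mass $m$ and not be point masses. Let $q_0,q_1$ be the quantile functions on $[0,m]$ of their images under inversion. Each $q_\tau=(1-\tau)q_0+\tau q_1$ is non-constant. Apply propriety and (9) to the pairs with $(f^*,g^*)=(q_{(j+1)/M},q_{j/M})$, and sum over $0\le j<M$. The values of $r$ form a Riemann sum, so letting $M\to\infty$ gives
$$H(\nu_1)-H(\nu_0)\le-\theta\{\nu_1[J(z)/z]-\nu_0[J(z)/z]\}.$$
Exchanging $\nu_0$ and $\nu_1$ gives equality. Together with (9), this yields
$$D(f,g)=\theta\{\langle J(f)\rangle-B(f,g)\}$$
for non-constant $f,g$. Since $J''=V'/z$ is a multiple of $z^{\gamma-1}$, this is a multiple of $D^{(\gamma)}_{\rm power}$. The factor is positive by strict propriety. □
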